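# A SHORT PROOF OF PAZ'S CHARACTERIZATION OF PSEUDOGRAPHOIDS BY FAMILIES OF UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paz gave an algorithm that represents the pseudographoid closure of a set of triples, over a finite set, by a family of undirected graphs. He deduced that pseudographoids are exactly the relations represented by families closed under a product ⊗. A short, self-contained proof of both results is given here. All the graphs involved are built by one operation, and each triple is assigned in advance to one graph. Three of the four axioms then never leave that graph. The algorithm is taken with redundant graphs discarded only at the end, and an example shows that discarding them earlier can lose independencies.

## 1. Introduction

Let $N$ be a finite set. A *triple* $(x,z,y)$ consists of three disjoint subsets of $N$, with $x$ and $y$ nonempty. It is read "$x$ is independent of $y$ given $z$." Juxtaposition denotes union, and an element is identified with its singleton. A *pseudographoid* is a set of triples closed under four axioms:

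**s. Symmetry:** $(x,z,y)\to(y,z,x)$

**d. Decomposition:** $(x,z,yw)\to(x,z,y)$

**u. Weak union:** $(x,z,yw)\to(x,zw,y)$

**in. Intersection:** $(x,zy,w)\ \&\ (x,zw,y)\to(x,z,yw)$

Write $\mathbf{cl}(T)$ for the smallest pseudographoid containing $T$.

The aim is to prove Theorems 6 and 7 of [Paz, 1987], which are Theorems 4 and 5 below. The set $T$ is arbitrary, and no outside result is used. The original wording of the algorithm needs one correction, concerning when redundant graphs are discarded (Section 5).

The proof rests on the observation that only **d** changes the set of elements that a triple mentions. If that set decides in which graph we look for the triple, then the two premises of **in** are in the same graph automatically.

## 2. Definitions and Two Facts on Cutsets

The *support* of $t=(x,z,y)$ is $\sigma(t)=xzy$. The triple *splits* the pair $ab$ if one of $a,b$ is in $x$ and the other is in $y$. For a set $A$ of triples, $A_S$ is the set of its members with support exactly $S$.

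Graphs are undirected, with vertex sets $V(G)\subseteq N$. A graph $G$ *represents* $(x,z,y)$ if $xzy\subseteq V(G)$ and $z$ separates $x$ from $y$, that is, every path from $x$ to $y$ meets $z$. Let $\langle G\rangle$ be the set of triples that $G$ represents. A family of graphs *perfectly represents* the union of the sets $\langle G\rangle$ over its members.

**Lemma 1.** Let $G$ be a graph.

(a) $\langle G\rangle$ is a pseudographoid.

(b) If $t\in\langle G\rangle$ and $\sigma(t)\subseteq S\subseteq V(G)$, then $t$ follows by **s** and **d** from a triple in $\langle G\rangle_S$.

**Proof.** (a) Axioms **s**, **d** and **u** are immediate. For **in**, suppose a path from $x$ to $yw$ avoids $z$, and stop it at its first vertex in $yw$. It is then a path from $x$ to $y$ avoiding $zw$, or from $x$ to $w$ avoiding $zy$. So one of the premises fails.

(b) Let $t=(x,z,y)$. Let $X$ be the set of vertices of $S$ reachable from $x$ without meeting $z$, and let $Y=S-zX$. Then $x\subseteq X$, $y\subseteq Y$, and $(X,z,Y)\in\langle G\rangle_S$. □

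## 3. The Graph $\Gamma_S(A)$ and the ⊗ Operation

**Definition.** For $S\subseteq N$ and a set $A$ of triples, $\Gamma_S(A)$ is the graph on $S$ whose nonedges are the pairs split by some member of $A_S$.

**Remarks.**

1. The nonedges of $\Gamma_S(A\cup A')$ are those of $\Gamma_S(A)$ together with those of $\Gamma_S(A')$.

2. For $S\subseteq V(H)$, the pair $ab$ is a nonedge of $\Gamma_S(\langle H\rangle)$ exactly when $S-ab$ separates $a$ from $b$ in $H$. In particular, $\Gamma_S(\langle H\rangle)=H$ if $S=V(H)$.

For graphs with $S=V(G)\cap V(H)\ne\emptyset$, Paz's product $G\otimes H$ is the graph on $S$ in which $ab$ is a nonedge exactly when $S-ab$ separates $a$ from $b$ in $G$ or in $H$. By the two remarks,

$$G\otimes H=\Gamma_S(\langle G\rangle\cup\langle H\rangle).\tag{1}$$

**Lemma 2.** $\langle\Gamma_S(A)\rangle=\mathbf{cl}(A_S)$.

**Proof.** Put $K=\Gamma_S(A)$. If $(x,z,y)\in A_S$, then no edge of $K$ joins $x$ to $y$, and all other vertices lie in $z$. Hence $A_S\subseteq\langle K\rangle$, and Lemma 1(a) gives $\mathbf{cl}(A_S)\subseteq\langle K\rangle$.

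For the reverse inclusion it suffices, by Lemma 1(b), to derive every $(x,z,y)\in\langle K\rangle_S$ from $A_S$. Use induction on $|xy|$.

If $x=a$ and $y=b$ are singletons, then $ab$ is a nonedge, so some member of $A_S$ splits it. From that member **s** and **u** give $(a,S-ab,b)$.

Otherwise, by symmetry, we may assume $y=y_1y_2$ with $y_1,y_2$ disjoint and nonempty. The triples $(x,zy_1,y_2)$ and $(x,zy_2,y_1)$ lie in $\langle K\rangle_S$, so they are derivable by induction. Now **in** gives $(x,z,y)$. □

**Corollary 3.** Suppose $\langle H\rangle\subseteq A$ and $S\subseteq V(H)$. Then $\Gamma_S(A)$ represents every $t\in\langle H\rangle$ with $\sigma(t)\subseteq S$.

**Proof.** Lemma 1(b) gives $t\in\mathbf{cl}(A_S)$. Apply Lemma 2. □

## 4. The Algorithm and the Representation Theorem

The input is a set $T$ of triples.

1. Form the set $L$ of all nonempty intersections of one or more supports of members of $T$. For $P,S\in L$, call $P$ an *immediate predecessor* of $S$, written $P\succ S$, if $P\supsetneq S$ and no member of $L$ lies strictly between them.

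2. For each $S\in L$, taking larger sets first, put
$$G_S=\Gamma_S\Big(T\cup\bigcup_{P\succ S}\langle G_P\rangle\Big).$$

3. After Step 2 is finished, discard any $G_S$ that is complete or is implied by some $G_P$ with $P\succ S$. Here *implied* means that $(a,S-ab,b)\in\langle G_P\rangle$ for every nonedge $ab$ of $G_S$.

**Remark.** Step 2 produces Paz's graphs. He defines $G_S$ as the ⊗-product of the $G_P$ with $P\succ S$, with the further factor $\Gamma_S(T)$ if $S$ is a support. Two distinct immediate predecessors of $S$ meet exactly in $S$, so every product of two or more of these factors has vertex set $S$. By (1) and the remarks of Section 3, multiplying the factors in any order gives the formula in Step 2. If there is only one factor, it is $\Gamma_S(T)$, since a member of $L$ that is not a support is the intersection of its immediate predecessors.

If some member of $L$ contains $\sigma(t)$, then there is a smallest one, since $L$ is closed under nonempty intersections. Call it the *home* $h(t)$ of $t$.

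**Theorem 4.** For every set $T$ of triples over the finite set $N$, the family $\{G_S:S\in L\}$ perfectly represents $\mathbf{cl}(T)$, both before and after Step 3. Moreover, every $t\in\mathbf{cl}(T)$ has a home and is represented in $G_{h(t)}$.

**Proof.** If $\langle G_P\rangle\subseteq\mathbf{cl}(T)$ for all $P\succ S$, then $\langle G_S\rangle\subseteq\mathbf{cl}(T)$ by Lemma 2. By induction, the family represents only members of $\mathbf{cl}(T)$.

Conversely, let $R$ be the set of triples $t$ that have a home and are represented in $G_{h(t)}$. Lemma 2 gives $T\subseteq R$. It is therefore enough to show that $R$ satisfies the axioms.

In **s**, **u** and **in**, the premises and the conclusion have the same support, hence the same home. Lemma 1(a) applies to the graph on that home.

In **d**, let $t'$ be obtained from $t\in R$. Then $t'\in\langle G_{h(t)}\rangle$ by Lemma 1(a), and $h(t')\subseteq h(t)$. Choose a chain
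$$h(t)=S_0\succ S_1\succ\cdots\succ S_k=h(t'),\qquad k\ge0.$$
Every $S_i$ contains $\sigma(t')$, so Corollary 3 passes $t'$ from each graph of the chain to the next. Thus $t'\in R$, and $\mathbf{cl}(T)\subseteq R$.

It remains to check Step 3. A complete graph represents nothing. If $G_P$ implies $G_S$, then $G_S=\Gamma_S(B)$, where $B\subseteq\langle G_P\rangle$ consists of the triples $(a,S-ab,b)$ for the nonedges of $G_S$. Lemmas 2 and 1(a) give $\langle G_S\rangle\subseteq\langle G_P\rangle$. So, among the graphs representing a given triple, one with the most vertices is never discarded. □

## 5. An Example

Take $T=\{(1,2,345),\ (1,2,34),\ (1,3,26)\}$. The algorithm gives:

| $S$ | Immediate predecessors | Nonedges of $G_S$ |
|---|---|---|
| 12345 | none | 13, 14, 15 |
| 1234 | 12345 | 13, 14 |
| 1236 | none | 12, 16 |
| 123 | 1234, 1236 | 12, 13 |

The triple $(1,\emptyset,23)$ follows by **in** from $(1,2,3)$ and $(1,3,2)$. It is represented in $G_{123}$ and in no other graph of the family.

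The graph $G_{1234}$ is implied by $G_{12345}$. Read literally, Section 6 of [Paz, 1987] discards it at once and then uses only those immediate predecessors whose graphs were kept. Only $G_{1236}$ would be available at $123$, and $(1,\emptyset,23)$ would be lost. This is why Step 3 comes last. That appears to be the intended reading, since Paz's own proof uses a graph on every intersection.

## 6. The Characterization of Pseudographoids

A family is *closed under* ⊗ if it contains the product of any two of its members whose vertex sets meet.

**Theorem 5.** A set of triples over the finite set $N$ is a pseudographoid if and only if it is perfectly represented by a family of graphs closed under ⊗. For the pseudographoid $\mathbf{cl}(T)$, such a family can be constructed from $T$.

**Proof.** Given $T$, start with the family of Theorem 4 and add products until no new graph appears. This terminates because $N$ is finite. By (1) and Lemma 2, if $\langle G\rangle$ and $\langle H\rangle$ lie in $\mathbf{cl}(T)$, then so does $\langle G\otimes H\rangle$. The enlarged family therefore still perfectly represents $\mathbf{cl}(T)$.

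Conversely, take a family closed under ⊗. The set it represents satisfies **s**, **d** and **u** by Lemma 1(a). Suppose the two premises of **in** are represented in members $G$ and $H$. Their common support lies in $V(G)\cap V(H)$, so by (1) and Corollary 3 both are represented in $G\otimes H$. By Lemma 1(a), so is the conclusion. □

## 7. Concluding Remarks

1. *Earlier work.* The algorithm, the product and the two theorems are due to [Paz, 1987], apart from the assertion about homes. Lemma 2 is his Lemma 5. Its harder half is essentially the I-map theorem of [Pearl & Paz, 1986]; for related single-graph results see [Geiger & Pearl, 1993] and [Lněnička & Matúš, 2007].

   The two devices used to prove Lemma 2 are also known. Enlarging a separation by reachability is standard [Lauritzen, 1996, Chapter 3], and the reduction of a triple to pairs with the same support appears for graphoids in [Peña, 2016, Lemma 3]. [Shachter, 1991] treats families of graphs with contraction in place of intersection, and his node deletion produces the graphs $\Gamma_S(\langle H\rangle)$.

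2. *What is simpler.* I know of no proof of these theorems other than the original. That proof treats ⊗ separately from the graphs of the input triples, and appeals to the Pearl–Paz theorem or its proof for each. It needs a further lemma and two corollaries on products. It then follows a derivation, moving the two premises of an intersection through sequences of products to a common graph.

   Here the input graphs, the product and the step of the algorithm are all instances of $\Gamma_S$, so one lemma serves for all three. Homes remove the case of intersection across graphs from Theorem 4. Only the single premise of **d** is moved, and nothing is deferred to an earlier paper.

3. *Associativity.* The original justifies its construction by the associativity of ⊗, which fails in general. Let $G$ be the path $1-3-2$, let $H$ have vertex set $123$ and the single edge $12$, and let $K$ be the complete graph on $12$. Then $(G\otimes H)\otimes K$ has no edge, while $G\otimes(H\otimes K)=K$. The remark in Section 4 shows that the order does not matter for the products that the algorithm forms.

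4. *Membership.* By the remarks of Section 3, Step 2 needs only one separation test for each pair in $S$ and each $P\succ S$. The algorithm thus runs in time polynomial in $|N|$, $|T|$ and $|L|$, in agreement with Paz's bound, although $|L|$ may be exponential in $|N|$. With the graphs of Step 2 in hand, membership of $t$ in $\mathbf{cl}(T)$ is decided by finding its home and making one separation test there.

## REFERENCES

Geiger, D. & Pearl, J., "Logical and Algorithmic Properties of Conditional Independence and Graphical Models," *Annals of Statistics* 21(4), 1993, pp. 2001–2021.

Lauritzen, S. L., *Graphical Models*, Oxford University Press, 1996.

Lněnička, R. & Matúš, F., "On Gaussian Conditional Independence Structures," *Kybernetika* 43(3), 2007, pp. 327–342.

Paz, A., "A Full Characterization of Pseudographoids in Terms of Families of Undirected Graphs," UCLA Cognitive Systems Laboratory, *Technical Report R-95 (CSD-870055)*, September 1987.

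Pearl, J. & Paz, A., "Graphoids: A Graph-Based Logic for Reasoning about Relevance Relations," UCLA *Technical Report 850038 (R-53)*; *Proceedings*, European Conference on Artificial Intelligence, Brighton, 1986.

Peña, J. M., "Representing Independence Models with Elementary Triplets," arXiv:1612.01095, 2016.

Shachter, R. D., "A Graph-Based Inference Method for Conditional Independence," *Proceedings*, Seventh Conference on Uncertainty in Artificial Intelligence, 1991; arXiv:1303.5749.
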